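\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TC}{\mathrm{TC}}
\newcommand{\CO}{\mathrm{CO}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\cD}{\mathcal D}
\newcommand{\Dom}{\textnormal{\textsc{Dominant}}}

\title{\bfseries A Simple Quantum Algorithm for the Top Cycle of a Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The top cycle of a tournament is the smallest nonempty set of vertices whose
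members beat all the vertices outside it. Arora and Kumar recently proved that,
on $N$ vertices, its bounded-error quantum query complexity lies between
$\Omega(N)$ and $O(N\log^2N)$. We give a simpler proof of this theorem. Our
algorithm is quicksort: it splits the vertices around a random pivot, finds the
dominant sets of the two sides independently, and uses two minimum-finding
searches to decide which of them survive. It needs no Hamiltonian path, and its
correctness follows directly from the definition of a dominant set. We also give
short proofs of the known quantum bounds for the Copeland set, for a vertex of
maximum out-degree, for a strong king and for the uncovered set.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{tournament} specifies, for every two of $N$ alternatives, which one beats
the other. The outcomes may contain cycles, so there are several reasonable ways
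to choose the winners, known as \emph{tournament solutions}~\cite{BBH16}. One of
the most basic is the \emph{top cycle}, the smallest nonempty set whose members
beat all non-members. It is the whole vertex set exactly when the tournament is
strongly connected.

In the \emph{query model}, an algorithm pays for each outcome that it looks up.
Maiti and Dey~\cite{MD24} proved that a classical algorithm needs $\Omega(N^2)$
queries to compute the top cycle, even if it is randomized. Arora and
Kumar~\cite{AK26} showed that a quantum algorithm needs only $O(N\log^2N)$
queries, and that $\Omega(N)$ are necessary. This is the first result announced
in their paper and the one with the most involved proof.

Their algorithm lays the vertices out along a Hamiltonian path and looks for the
first cut of the path that no backward arc crosses. It does so with a recursive
procedure that carries an interval, a ``reach'' and a ``ceiling''. The
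correctness proof maintains three invariants through a case analysis. A call may
search far outside its own interval, so the cost is bounded by grouping the calls
into chains and amortizing along each chain. We show that none of this structure
is needed.

\subsection{Results in this paper}\label{sec:results}

Table~\ref{tab:results} lists the bounds that we prove. All of them concern
bounded-error quantum algorithms on arbitrary $N$-vertex tournaments. These
bounds are known; our contribution is the proofs.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Quantum queries & Due to & Proof here\\
\midrule
Top cycle & $\Omega(N)$, $O(N\log^2N)$ & \cite[Thms.~7.4, 7.5]{AK26}
  & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
Copeland set & $\Theta(N^2)$ & \cite[Thm.~6.7]{AK26} & Thm.~\ref{thm:copeland}\\
Max.\ out-degree vertex & $\Theta(N^{3/2})$ & \cite[Thm.~1.2]{GMPR26}
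  & Thm.~\ref{thm:maxdeg}\\
Strong king & $\Theta(N^{3/2})$ & \cite[Thm.~5.2]{AK26} & Thm.~\ref{thm:strong}\\
Uncovered set & $\Omega(N^{3/2})$ & \cite[Thm.~8.5]{AK26}
  & Thm.~\ref{thm:uncovered}\\
\bottomrule
\end{tabular}
\caption{The bounds reproved in this paper.}
\label{tab:results}
\end{table}

Our main result is the proof for the top cycle in Section~\ref{sec:topcycle}. The
idea is to ask the recursion for more: it returns \emph{all} dominant sets of a
subtournament. Split the vertices into those that beat a pivot and those that
lose to it. A dominant set either lies inside the first part, or contains the
first part together with the pivot. So the two parts are independent instances of
the same problem, and it only remains to test their dominant sets against the
arcs between the parts. These sets are nested, which lets one search per side
test them all. A call on $n$ vertices therefore costs $O(n\log N)$ queries, and
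the recursion has depth $O(\log N)$ with good probability. The only outside
result used by the algorithm is D\"urr--H\o yer minimum finding.

Sections~\ref{sec:copeland}--\ref{sec:uncovered} are independent of
Section~\ref{sec:topcycle} and treat the other rows of the table. The Copeland
bound needs no reduction at all. Maximum out-degree reduces to finding a strong
king by taking three copies of the input. For the uncovered set, two auxiliary
vertices replace the block construction of~\cite{AK26}. We do not revisit the
results of~\cite{AK26} on Condorcet winners and on general graphs, whose proofs
are already short.

\subsection{Related work}\label{sec:related}

\paragraph{Quantum algorithms for tournaments and directed graphs:}
The closest work is~\cite{AK26}, which contains the only earlier proof of the
top-cycle bound that we know. We keep one of its ideas: minimum finding locates
the extreme backward arc across a split~\cite[Fact~7.2]{AK26}. Our $\Omega(N)$
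bound is also their argument, based on a construction from~\cite{MD24}, and is
included for completeness. D\"urr, Heiligman, H\o yer and Mhalla~\cite{DHHM06}
had earlier used minimum finding for strong connectivity of general directed
graphs, where $\Theta(N^{3/2})$ adjacency-matrix queries are needed.

\paragraph{Random pivots:}
Ailon and Mohri~\cite{AM08} show that quicksort makes $O(N\log N)$ expected
comparisons on every tournament, by an argument that they credit to Mannila.
Lemma~\ref{lem:depth} is a variant of this fact, proved with the classical count
of transitive triples. Mande, Paraashar and Saurabh~\cite{MPS23} use random
pivots to find a king. Coppersmith, Fleischer, Hendrickson and
P\i nar~\cite{CFHP05} use them to find the strongly connected components of a
directed graph. They split the vertices by reachability to and from the pivot,
whereas we split by single arcs and account for longer paths after the recursive
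calls.

\section{Preliminaries}\label{sec:prelims}

\subsection{Tournaments and tournament solutions}

Let $T$ be a tournament on a set $V$ of $N\ge2$ vertices. The notation $u\to v$
means that $u$ beats $v$, and $d^+(u)$ is the number of vertices that $u$ beats.
For disjoint sets $A$ and $B$, the notation $A\Rightarrow B$ means that $a\to b$
for all $a\in A$ and $b\in B$; this holds vacuously if either set is empty. For
$S\subseteq V$, put
\[
  \cD(S)=\{D\subseteq S: D\Rightarrow S\setminus D\}.
\]
We call the members of $\cD(S)$ the \emph{dominant sets} of $S$. They include
$\emptyset$ and $S$. They form a \emph{chain} under inclusion, since
$u\in D\setminus D'$ and $u'\in D'\setminus D$ would give both $u\to u'$ and
$u'\to u$.

\begin{definition}
We consider the following notions of winner.
\begin{itemize}
  \item The \emph{top cycle} $\TC(T)$ is the smallest nonempty member of
        $\cD(V)$.
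  \item The \emph{Copeland set} $\CO(T)$ consists of the vertices that maximize
        $d^+$.
  \item The \emph{uncovered set} $\UC(T)$ consists of the \emph{kings}, the
        vertices that reach every vertex in at most two steps.
  \item Let $p(u,v)$ count the vertices $w$ with $u\to w\to v$. A \emph{strong
        king} is a vertex $v$ such that $u\to v$ implies $p(v,u)>p(u,v)$.
\end{itemize}
\end{definition}

For $m=2k+1$, the \emph{circulant tournament} on $\mathbb Z_m$ has the arcs
$i\to i+s$ for $1\le s\le k$. Each of its vertices has out-degree $k$ and is a
king.

\paragraph{Quantum query model.}
A query reveals the direction of one arc, and queries may be made in
superposition. A bounded-error algorithm must be correct with probability at
least $2/3$ on every input, and its cost is its worst-case number of queries. The
first result below gives our upper bound for the top cycle, and the second gives
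the lower bound.

\begin{theorem}[D\"urr and H\o yer~\cite{DH96}]\label{thm:dh}
Let $g$ be an integer-valued function on a set of size $n\ge1$, and let
$0<\delta\le1/2$. A point minimizing $g$ can be found with probability at least
$1-\delta$ using $O(\sqrt n\log(1/\delta))$ quantum queries to $g$.
\end{theorem}

\begin{theorem}[\cite{BBBV97}]\label{thm:or}
Computing the \textup{OR} of $n$ bits with bounded error takes $\Omega(\sqrt n)$
quantum queries.
\end{theorem}

\subsection{The adversary framework}\label{sec:adversary}

This subsection is used only in Sections~\ref{sec:copeland}--\ref{sec:uncovered}.
We use the spectral form of Ambainis's method~\cite{Amb02}, which is due to
Barnum, Saks and Szegedy~\cite{BSS03}; see~\cite[Theorem~2]{HS05} for
non-Boolean outputs.

\begin{theorem}[\cite{BSS03,HS05}]\label{thm:spectral}
Let $f$ be a function on a subset of $\{0,1\}^n$. Let $\Gamma$ be a nonzero,
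nonnegative, symmetric matrix indexed by its inputs, with $\Gamma[x,y]=0$
whenever $f(x)=f(y)$. Obtain $\Gamma_i$ from $\Gamma$ by setting to zero the
entries with $x_i=y_i$. Then computing $f$ with bounded error takes
$\Omega(\|\Gamma\|/\max_i\|\Gamma_i\|)$ quantum queries, where $\|\cdot\|$ is the
spectral norm.
\end{theorem}

Call two inputs \emph{neighbours} if they differ in exactly one bit and have
different values of $f$.

\begin{corollary}\label{cor:adversary}
Let $X$ and $Y$ be nonempty sets of inputs, possibly equal. If each $x\in X$ has
at least $M\ge1$ neighbours in $Y$, and each $y\in Y$ has at least $M'\ge1$
neighbours in $X$, then computing $f$ with bounded error takes
$\Omega(\sqrt{MM'})$ quantum queries.
\end{corollary}

\begin{proof}
Let $\Gamma$ be the adjacency matrix of the neighbour relation. Each $\Gamma_i$
is the adjacency matrix of a matching, so $\|\Gamma_i\|\le1$. The number
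$\mathbf 1_X^{\mathsf T}\Gamma\mathbf 1_Y$ is at least $M|X|$ and at least
$M'|Y|$, hence at least $\sqrt{MM'|X||Y|}$. Thus $\|\Gamma\|\ge\sqrt{MM'}$.
\end{proof}

\paragraph{Padding.}
Add to $T$ a vertex that loses to all the others. This raises every old
out-degree by one and creates no new path between old vertices, while the new
vertex has out-degree zero. So $\CO(T)$ and $\UC(T)$ do not change. It therefore
suffices to prove the lower bounds for these sets, and for finding a member of
$\CO(T)$, when $N$ runs through an arithmetic progression.

\section{Top Cycle}\label{sec:topcycle}

We compute the whole chain $\cD(V)$ by recursion. The first lemma expresses the
dominant sets of $S$ in terms of those of the two sides of a pivot.

\begin{lemma}[Pivoting]\label{lem:pivot}
Let $v\in S$, $L=\{u\in S:u\to v\}$ and $R=\{u\in S:v\to u\}$. Then
\[
  \cD(S)=\bigl\{D\in\cD(L):D\Rightarrow R\bigr\}\ \cup\
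  \bigl\{L\cup\{v\}\cup D: D\in\cD(R),\ L\Rightarrow R\setminus D\bigr\}.
\]
\end{lemma}

\begin{proof}
If a dominant set of $S$ omits $v$, then all its members beat $v$, so it is a
subset of $L$. A set $D\subseteq L$ beats $v$ automatically. It is therefore
dominant in $S$ exactly when $D\Rightarrow L\setminus D$ and $D\Rightarrow R$.

If a dominant set of $S$ contains $v$, then it contains every vertex of $S$ that
beats $v$, so it has the form $L\cup\{v\}\cup D$ with $D\subseteq R$. The vertex
$v$ beats $R\setminus D$ automatically. Such a set is therefore dominant in $S$
exactly when $D\Rightarrow R\setminus D$ and $L\Rightarrow R\setminus D$.
\end{proof}

The conditions in Lemma~\ref{lem:pivot} can be checked for a whole chain with one
search.

\begin{lemma}[Testing a chain]\label{lem:chain}
Let $A,B\subseteq V$ be disjoint, let
$A_1\subseteq\dots\subseteq A_k\subseteq A$ be given, and let $0<\delta\le1/2$.
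With $O(\sqrt{|A||B|}\log(1/\delta))$ queries and error probability at most
$\delta$, we can determine all $t$ such that $A_t\Rightarrow B$. The same holds
for the condition $B\Rightarrow A_t$.
\end{lemma}

\begin{proof}
We may assume that $k\ge1$ and that $A_k$ and $B$ are nonempty. For
$(a,b)\in A_k\times B$, put
\[
  g(a,b)=\begin{cases}
    \min\{t:a\in A_t\} & \text{if } b\to a,\\
    k+1 & \text{if } a\to b.
  \end{cases}
\]
Then $A_t\Rightarrow B$ if and only if $t<\min g$. Evaluating $g$ takes $O(1)$
queries, so Theorem~\ref{thm:dh} finds $\min g$ within the stated bounds. For the
second condition, reverse all arcs.
\end{proof}

The two lemmas give Algorithm~\ref{alg:dominant}.

\begin{algorithm}[H]
\caption{$\Dom(S)$, which computes $\cD(S)$}
\label{alg:dominant}
\begin{algorithmic}[1]
\State \textbf{if} $S=\emptyset$ \textbf{then return} $\{\emptyset\}$
\State choose $v\in S$ uniformly at random
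\State $L\gets\{u\in S:u\to v\}$;\quad $R\gets\{u\in S:v\to u\}$
       \Comment{$|S|-1$ queries}
\State $\mathcal L\gets\{D\in\Dom(L):D\Rightarrow R\}$
       \Comment{one use of Lemma~\ref{lem:chain}}
\State $\mathcal R\gets\{D\in\Dom(R):L\Rightarrow R\setminus D\}$
       \Comment{one use of Lemma~\ref{lem:chain}}
\State \Return $\mathcal L\cup\{L\cup\{v\}\cup D:D\in\mathcal R\}$
\end{algorithmic}
\end{algorithm}

By induction, every call returns a chain of subsets of $S$, even if some tests
fail. Hence Lemma~\ref{lem:chain} always applies, to the sets $D$ in line~4 and
to the sets $R\setminus D$ in line~5. It remains to bound the depth of the
recursion, which depends only on $T$ and the pivots. The call $\Dom(V)$ has
depth~$0$.

\begin{lemma}[Depth]\label{lem:depth}
The probability that some call at depth $h$ has $|S|\ge2$ is at most
$(2/3)^h\binom N2$.
\end{lemma}

\begin{proof}
Consider a call with $|S|=n\ge1$. In any triple of vertices, at most one beats
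the other two. So the sum of $\binom{|R|}2$ over the $n$ choices of pivot is at
most $\binom n3$. By symmetry, the same is true of $\binom{|L|}2$. Therefore
\[
  \mathbb E\left[\binom{|L|}2+\binom{|R|}2\right]
  \le\frac2n\binom n3\le\frac23\binom n2 .
\]
By induction on $h$, the sum of $\binom{|S|}2$ over the calls at depth $h$ has
expectation at most $(2/3)^h\binom N2$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a bounded-error quantum algorithm that finds all dominant sets of an
$N$-vertex tournament, and in particular its top cycle, with $O(N\log^2N)$
queries.
\end{theorem}

\begin{proof}
Run $\Dom(V)$ with $\delta=1/(12N)$ in every test. Let
$h=\lceil\log_{3/2}(3N^2)\rceil$, and abort if a call at depth $h$ has $|S|\ge2$.

\emph{Correctness.} By Lemma~\ref{lem:depth}, we abort with probability at most
$1/6$. Each vertex is a pivot at most once, so there are at most $2N$ tests, and
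the probability that any of them fails is at most $1/6$. If neither event occurs,
Lemma~\ref{lem:pivot} and induction show that the output is $\cD(V)$.

\emph{Cost.} Since $\sqrt{|L||R|}\le|S|$, a call makes $O(|S|\log N)$ queries,
not counting its recursive calls. The sets $S$ at any one depth are disjoint, so
each depth costs $O(N\log N)$ queries. No query is made below depth
$h=O(\log N)$.
\end{proof}

\begin{remark}
Wang and Ying~\cite[Lemma~3.5]{WY20} find a minimum with error probability
$\delta$ using an expected $O(\sqrt{n\log(1/\delta)})$ queries. With their
routine in place of Theorem~\ref{thm:dh}, the same algorithm makes an expected
$O(N\log^{3/2}N)$ queries.
\end{remark}

\begin{theorem}\label{thm:lower}
Computing the top cycle of an $N$-vertex tournament with bounded error takes
$\Omega(N)$ quantum queries.
\end{theorem}

\begin{proof}
Let $N\ge6$, and split $V$ into sets $A$ and $B$ of sizes $\lfloor N/2\rfloor$
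and $\lceil N/2\rceil$. Fix the arcs inside each set so that some directed cycle
passes through exactly the vertices of $A$. The arcs between $A$ and $B$ are the
input bits. The cycle enters every nonempty proper subset of $A$, so no such
subset is dominant. Hence $\TC(T)=A$ if and only if no arc goes from $B$ to $A$.
The top cycle thus determines the OR of $\lfloor N^2/4\rfloor$ bits, and
Theorem~\ref{thm:or} applies.
\end{proof}

\section{Copeland Set}\label{sec:copeland}

Here the adversary method applies directly to nearly regular tournaments.

\begin{theorem}\label{thm:copeland}
Computing $\CO(T)$ with bounded error takes $\Theta(N^2)$ quantum queries.
\end{theorem}

\begin{proof}
Reading every arc gives the upper bound. For the lower bound, let $N=2n$, and let
$X=Y$ be the set of tournaments in which every out-degree is $n-1$ or $n$. This
set is nonempty: delete a vertex from the circulant tournament on $2n+1$
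vertices.

Let $T\in X$. Its out-degrees sum to $n(2n-1)$, so exactly $n$ vertices have
out-degree $n$, and they form $\CO(T)$. The number of arcs leaving $\CO(T)$ is
therefore $n^2-\binom n2\ge n^2/2$. Reversing any one of them exchanges the
out-degrees of its ends, which gives a member of $X$ with a different Copeland
set. Now apply Corollary~\ref{cor:adversary} with $M=M'=n^2-\binom n2$.
\end{proof}

\section{Maximum Degree and Strong Kings}\label{sec:strong}

The next theorem is due to Gilani, Mande, Patro and Raja~\cite{GMPR26}. The proof
uses the \textsc{Heavy-Row} matrices of~\cite{AK26} and a smaller version of the
tournament built there.

\begin{theorem}\label{thm:maxdeg}
Finding a vertex of maximum out-degree in a tournament with bounded error takes
$\Theta(N^{3/2})$ quantum queries.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:dh} to $-d^+$, which takes $O(N)$
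queries to evaluate.

For the lower bound, let $N=3m$ with $m=2k+1\ge3$, and let $x$ be a nonzero
$m\times m$ Boolean matrix. Take three circulant tournaments $A=\{a_i\}$,
$B=\{b_j\}$ and $C$ of size $m$, with $A\Rightarrow C\Rightarrow B$, and let
$a_i\to b_j$ exactly when $x_{ij}=1$. Then $d^+(a_i)$ is $k+m$ plus the number of
ones in row $i$, and all other out-degrees are at most $k+m$. So a vertex of
maximum out-degree names a row of maximum weight, and $m$ further queries give
that weight.

Let $X$ consist of the matrices with $k$ ones in every row, and let $Y$ consist
of those obtained from a member of $X$ by turning one zero into a one. For the
maximum row weight, Corollary~\ref{cor:adversary} applies with $M=m(k+1)$ and
$M'=k+1$, and gives $\Omega(m^{3/2})$.
\end{proof}

\begin{theorem}\label{thm:strong}
Finding a strong king with bounded error takes $\Theta(N^{3/2})$ quantum queries.
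\end{theorem}

\begin{proof}
We first rederive the characterization in~\cite[Lemma~2.4]{AK26}. Let $u\to v$.
Each third vertex $w$ contributes $[v\to w]-[u\to w]$ to $p(v,u)-p(u,v)$, where
brackets denote indicators. Summing over $w$ gives
$p(v,u)-p(u,v)=d^+(v)-d^+(u)+1$. So $v$ is a strong king if and only if no vertex
of larger out-degree beats it. In particular, a vertex of maximum out-degree is a
strong king, which gives the upper bound. The characterization also shows that
padding preserves the set of strong kings, so for the lower bound we may take
$N=3n$.

Given any tournament $T$ on $n$ vertices, take three copies of it, on vertex sets
$V_1,V_2,V_3$, with $V_1\Rightarrow V_2\Rightarrow V_3\Rightarrow V_1$. Every
out-degree grows by $n$, and every vertex is beaten by an entire copy of $T$. A
strong king of the new tournament must therefore be a copy of a vertex of maximum
out-degree in $T$. The lower bound follows from Theorem~\ref{thm:maxdeg}.
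\end{proof}

\section{Uncovered Set}\label{sec:uncovered}

We make the uncovered set reveal which rows of a Boolean matrix are nonzero.

\begin{theorem}\label{thm:uncovered}
Computing $\UC(T)$ with bounded error takes $\Omega(N^{3/2})$ quantum queries.
\end{theorem}

\begin{proof}
Let $N=2m+2$ with $m=2k+1$, and let $x$ be an $m\times m$ Boolean matrix. Take
two circulant tournaments $A=\{a_i\}$ and $B=\{b_j\}$ of size $m$, and two more
vertices $w$ and $z$, with
\[
  A\Rightarrow\{w\}\Rightarrow B\Rightarrow\{z\}\Rightarrow A\cup\{w\}.
\]
Let $a_i\to b_j$ exactly when $x_{ij}=1$. Within two steps, $a_i$ reaches all of
$A$ inside the circulant tournament, reaches $w$ directly, and reaches $B$
through $w$. The vertices that beat $z$ are precisely those of $B$. So $a_i$ is a
king if and only if row $i$ of $x$ is nonzero.

Let $X$ and $Y$ consist of the matrices with at most one $1$ in each row and with
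$k$ and $k+1$ ones in total, respectively. For the function that maps $x$ to its
set of nonzero rows, Corollary~\ref{cor:adversary} applies with $M=(k+1)m$ and
$M'=k+1$, and gives $\Omega(m^{3/2})$.
\end{proof}

\end{document}
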